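\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\rec}{rec}

\begin{document}
\title{On the Sequences of Characteristic Sets of non-Multicast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a network $\N$, let $P(\N,d)$ be the set of characteristics of the finite fields over which $\N$ has a $d$-dimensional vector linear solution. Das and Rai showed that this set can grow or shrink with $d$, by prescribing two nested finite sets in dimensions $1$ and $2$, or $2$ and $3$. In this paper, we prescribe the sets in all dimensions with a single network. If $P(\N,d)=P_d$ for all $d$, then $P_i\cap P_j\subseteq P_{i+j}$. We show that this condition is also sufficient whenever $P_d$ is the set of characteristics in which a polynomial system $\Phi_d$ has a root, and a Turing machine prints $\Phi_d$ in time $O(d^\alpha)$ for some $\alpha<2$. The statement is false for every $\alpha>2$: for rational $\beta>0$, the sets of primes up to $2^{\lfloor d^\beta\rfloor}$ come from a network if $\beta<2$, and do not if $\beta>2$. We also obtain exact characterizations of (i) the initial segments $P(\N,1),\ldots,P(\N,n)$, for every $n$; (ii) the sequences with finitely many distinct terms; and (iii) the increasing sequences, up to a polynomial rescaling of the dimension. In (i) and (ii), the only further condition is that each set be finite or co-finite.
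\end{abstract}

\section{Introduction}
We study how the solvability of a network depends jointly on the field and on the length of the messages. A network code allows the inner nodes of a network to combine the data that they receive \cite{ahlswede}. In vector linear network coding (VLNC), the data are vectors of length $d$ over a finite field, and they are combined by $d\times d$ matrices. The number $d$ is the message dimension, and codes with $d=1$ are called scalar. For multicast networks, scalar codes over any large enough field suffice \cite{li}. For other networks, both the dimension and the characteristic matter.

The role of the dimension was found first. The M-network of M\'edard \textit{et al.} \cite{medard} has a VLNC solution exactly in the even dimensions \cite{matroid}. There are also networks solvable exactly in the multiples of a given number \cite{das,connelly}, or exactly from a given dimension onwards \cite{das2}. As for the characteristic, Dougherty \textit{et al.} \cite{poly} associated with each system of integer polynomials a network that has a scalar solution over precisely those finite fields in which the system has a root. Rai and Dey \cite{rai} realized each finite or co-finite set of primes as the set of characteristics of a network, the set being the same in every dimension.

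The work closest to ours is that of Das and Rai \cite{source}, who introduced the sets $P(\N,d)$. For non-empty finite sets of primes $P\subseteq P'$, they constructed networks in which the sets in two consecutive dimensions are $(P,P')$ for $d=1,2$, or $(P,P')$ for $d=2,3$, or $(P',P)$ for $d=2,3$ \cite[Theorems 15--17]{source}. This leads to the question of which sequences $P(\N,1),P(\N,2),\ldots$ occur.

Related questions have been studied for matroids. K\"uhne \textit{et al.} \cite{kpy} encoded non-commutative equations in matroids. From the Weyl algebra they obtained a matroid that is multilinear in infinitely many prime characteristics, but not in characteristic zero. Recently, Chen \textit{et al.} \cite{clw} classified the sets of characteristics over division rings in each fixed dimension. The matroids realizing their classification have the same set in all dimensions.

\subsection{Notations}
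We write $p\in P(\N,d)$ if $\N$ has a $d$-dimensional VLNC solution over at least one finite field of characteristic $p$. For the networks constructed in Theorems~\ref{initial}--\ref{threshold}, a solution then exists over every finite field of characteristic $p$, as it does in \cite{source}. A sequence $P_1,P_2,\ldots$ of sets of primes is \emph{realizable} if some network $\N$ has $P(\N,d)=P_d$ for all $d$. A finite or infinite sequence is \emph{additive} if $P_i\cap P_j\subseteq P_{i+j}$ whenever the three terms are defined. We put $[b]=\{0,\ldots,b-1\}$.

\subsection{Our Contributions}
Our main result is that an additive sequence is realizable whenever $P_d$ is the set of characteristics of a polynomial system that can be printed in time $O(d^\alpha)$, with $\alpha<2$ (Theorem~\ref{main}). We deduce it from a statement that determines the solvability of the network over each finite field and in each dimension (Theorem~\ref{fields}). The bound $2$ cannot be raised (Theorem~\ref{threshold}).

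Three exact characterizations follow. First, $P_1,\ldots,P_n$ are the first $n$ sets of a network if and only if they form an additive sequence of finite or co-finite sets (Theorem~\ref{initial}). The three theorems of \cite{source} quoted above are special cases with $n\leq 3$. Second, the same conditions characterize the realizable sequences with finitely many distinct terms (Theorem~\ref{finitelymany}). Third, we characterize the increasing sequences up to a polynomial rescaling of the dimension (Theorem~\ref{rescale}). We also answer, for each fixed dimension, a question of \cite{source} about rings (Corollary~\ref{rings}).

A $d$-dimensional code on a fixed network has only $O(d^2)$ coefficients. The task is thus to make a fixed list of matrix equations carry out a computation nearly as large as the matrices, without acquiring solutions in unwanted dimensions. The model for such a statement is the description of first-order spectra by running time; see \cite{spectra}. Several of our tools are known. The passage from equations to networks is a form of the von Staudt construction, as in \cite{poly,kpy}. We verify a computation by sorting its steps, as in \cite{gs}, using Bene\v{s} routing \cite{benes} and computation tables \cite{cook}. Many independent products are read from one matrix product by the construction of Behrend \cite{behrend} and Ruzsa and Szemer\'edi \cite{rs}. The commutator relations in Lemma~\ref{commute} are in the spirit of those with vanishing resonance \cite{ps}. The negative result rests on the arithmetic Nullstellensatz \cite{kps}.

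\subsection{Organization of the paper}
Section~\ref{sec:vlnc} contains the definitions and the necessary conditions. Section~\ref{sec:networks} describes the building blocks, and Section~\ref{sec:main} derives the main results from them. Section~\ref{sec:conclusion} lists what remains open. The proof of Lemma~\ref{large}, which is the main construction, occupies the three appendices.

\section{Vector Linear Network Coding}\label{sec:vlnc}
A network is a finite directed acyclic graph with sources, which have no incoming edges, and terminals, which have no outgoing edges. Each source holds a message in $\F_q^d$, and each terminal demands some of the messages. In a $d$-dimensional code, an edge carries a linear combination of the vectors available at its tail, with coefficients in $\F_q^{d\times d}$. Terminals decode in the same manner. These coefficients are the local coding matrices. The code is a solution if every demand is met for all values of the messages.

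The coefficient of a message in a decoded vector is a sum, over paths, of products of local coding matrices. Hence a code is a solution if and only if these matrices satisfy a finite list of polynomial equations with integer coefficients. We call them the \emph{decoding equations}. They depend neither on $d$ nor on $q$.

\begin{definition}
A \emph{system} $\Phi$ is a finite list of equations of the form
\begin{equation}\label{form}
x_i=x_j+x_kx_l,
\end{equation}
where $x_0$ and $x_1$ stand for $0$ and $1$. A \emph{root} in a ring is an assignment that satisfies all the equations. A root in $\F_q^{d\times d}$ is called a \emph{$d$-dimensional root over $\F_q$}. We denote by $\chi(\Phi)$ the set of characteristics of the finite fields in which $\Phi$ has a root.
\end{definition}
By naming intermediate results, any finite list of integer polynomial equations in non-commuting unknowns becomes a system with the same solvability in every ring. We use this freely.

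\begin{definition}
A family of systems $\Phi_1,\Phi_2,\ldots$ is \emph{printable in time $O(n^\alpha)$} if a deterministic multi-tape Turing machine, given $n$ in binary, writes $\Phi_n$ on a write-only tape in $O(n^\alpha)$ steps. The subscripts are written as binary numbers of $O(\log(n+1))$ bits. We always take $\alpha>0$.
\end{definition}

\begin{lemma}\label{necessary}
For every network $\N$, the following hold.
\begin{enumerate}
\item[(a)] The sequence $P(\N,d)$ is additive.
\item[(b)] $P(\N,d)=\chi(\Phi_d)$ for a family that is printable in time $O(d^{3+\epsilon})$ for every $\epsilon>0$.
\item[(c)] There is a constant $c$ such that each $P(\N,d)$ is co-finite or has at most $2^{cd^2}$ elements.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For (a), pass to a common extension field and form block diagonal matrices. For (b), bring the decoding equations to the form (\ref{form}) and expand each of them into $O(d^3)$ scalar equations.

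For (c), regard the entries of the decoding equations as $s=O(d^2)$ integer polynomials in $n=O(d^2)$ unknowns. Their degrees are at most a constant $\delta$, and their coefficients are at most $e^h$ in absolute value, with $h=O(\log(d+1))$. If they have a common complex zero, they have one in a number field. It can be reduced modulo all but finitely many primes, so $P(\N,d)$ is co-finite. If they have none, then by \cite[Theorem 1]{kps} the ideal that they generate over $\Z$ contains an integer $a\neq0$ with
\[
\log|a|\leq 4n(n+1)\delta^n\bigl(h+\log s+(n+7)\delta\log(n+1)\bigr)=2^{O(d^2)}.
\]
Every prime in $P(\N,d)$ divides $a$, and $a$ has at most $\log_2|a|$ prime divisors.
\end{IEEEproof}

\section{Constituent Networks}\label{sec:networks}
We first turn an arbitrary system into a network. We then describe the systems to which this is applied.

\subsection{The network $\N(\Psi)$}
Let $\Psi$ be a system in $x_0,\ldots,x_m$. Append to it the identities
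\begin{equation}\label{identities}
x_i=x_0+x_ix_1,\qquad x_i=x_0+x_1x_i\qquad(1\leq i\leq m).
\end{equation}
The network $\N(\Psi)$ has three middle edges $e_r=(u_r,v_r)$, $r=1,2,3$. Its sources are $o$, three sources $a_i,b_i,c_i$ for each $0\leq i\leq m$, and a source $s_\varepsilon$ for each equation $\varepsilon$. A source has an edge to $u_r$ for the following values of $r$, where $i\geq1$.
\[
\begin{array}{c|ccccccc}
\text{source}&o&a_0,c_0&b_0&a_i&b_i&c_i&s_\varepsilon\\\hline
r&3&1&2&1,2&2,3&1,3&1,2,3
\end{array}
\]
Let $\langle s;R;J\rangle$ denote a terminal that demands $s$, has an edge from $v_r$ for each $r\in R$, and has an edge from every source outside $J\cup\{s\}$. There are two groups of terminals.
\begin{enumerate}
\item The terminals $\langle a_1;\{2\};\emptyset\rangle$ and $\langle c_1;\{3\};\emptyset\rangle$, and $\langle s;\{r\};\emptyset\rangle$ for each source $s$, where $r$ is the least value listed for $s$.
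\item For each equation $\varepsilon$, say $x_i=x_j+x_kx_l$, the terminals
\[
\langle b_0;\{1,2\};\{a_l,s_\varepsilon\}\rangle,\qquad
\langle o;\{1,3\};\{c_i,s_\varepsilon\}\rangle,\qquad
\langle o;\{1,2,3\};\{c_j,b_k,s_\varepsilon\}\rangle.
\]
\end{enumerate}

\begin{lemma}\label{network}
$\N(\Psi)$ has a $d$-dimensional VLNC solution over $\F_q$ if and only if $\Psi$ has a $d$-dimensional root over $\F_q$.
\end{lemma}
\begin{IEEEproof}
Let $K_{rs}$ be the coefficient of the message of $s$ on the edge $e_r$. The terminal $\langle s;R;J\rangle$ can cancel the messages that it receives directly. So it can decode if and only if there are matrices $D_r$ with
\[
\sum_{r\in R}D_rK_{rs}=I,\qquad \sum_{r\in R}D_rK_{rs'}=0\quad(s'\in J).
\]
This property is unaffected if each $K_{rs}$ is replaced by $G_rK_{rs}H_s$, with $G_r$ and $H_s$ invertible. The first group of terminals requires exactly that the corresponding $K_{rs}$ be invertible. Choose $G_2,G_3$ so that $K_{2a_1}=K_{1a_1}$ and $K_{3c_1}=K_{1c_1}$, and then choose the $H_s$ so that the triples $(K_{1s},K_{2s},K_{3s})$ become
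\[
o:(0,0,I),\quad a_i:(I,A_i,0),\quad b_i:(0,I,B_i),\quad c_i:(I,0,C_i),\quad s_\varepsilon:(I,Y_\varepsilon,Z_\varepsilon).
\]
Here $A_0=B_0=C_0=0$ and $A_1=C_1=I$. The three terminals of $\varepsilon$ must use $D_2=I$, $D_3=I$ and $D_3=I$, respectively. Hence they can decode if and only if
\[
Y_\varepsilon=A_l,\qquad Z_\varepsilon=C_i,\qquad Z_\varepsilon=C_j+B_kY_\varepsilon.
\]
In a solution we thus have $C_i=C_j+B_kA_l$ for every equation. The identities (\ref{identities}) give first $C_i=B_i$, in particular $B_1=I$, and then $C_i=A_i$. So $(A_i)$ is a root. Conversely, a root $(A_i)$ gives a solution with $B_i=C_i=A_i$, $Y_\varepsilon=A_l$ and $Z_\varepsilon=A_i$.
\end{IEEEproof}

\subsection{Sums of systems}
A disjoint union of networks, as used in \cite{source}, imposes the conditions of all its parts. We need an operation that lets the dimension be divided among the parts.

\begin{lemma}\label{sum}
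For systems $\Psi_1,\ldots,\Psi_m$ there is a system that has a $d$-dimensional root over $\F_q$ if and only if $d=d_1+\cdots+d_m$, where each $d_j$ is zero or the dimension of a root of $\Psi_j$ over $\F_q$.
\end{lemma}
\begin{IEEEproof}
Give the systems disjoint sets of unknowns. Add unknowns $\Pi_j$ with $\Pi_j^2=\Pi_j$, $\Pi_j\Pi_l=0$ for $j\neq l$, and $\sum_j\Pi_j=1$. In $\Psi_j$, replace the constant $1$ by $\Pi_j$, and require $X=\Pi_jX\Pi_j$ for each unknown $X$. A root of the resulting system is a decomposition of $\F_q^d$ into $m$ subspaces, with a root of $\Psi_j$ on the $j$th one.
\end{IEEEproof}

\subsection{The systems $\Psi_n$ and $\Psi_\infty$}
Fix a family of systems $(\Phi_n)$. Let $\mathcal{D}_q$ be the set of all non-empty finite sums, with repetitions allowed, of elements of
\[
\{mn \mid m,n\geq1,\ \Phi_n\text{ has a root in }\F_{q^m}\}.
\]

\begin{lemma}\label{small}
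For each $n$ there is a system $\Psi_n$ such that, for all $q$:
\begin{enumerate}
\item[(a)] if $\Phi_n$ has a root in $\F_q$, then $\Psi_n$ has an $n$-dimensional root over $\F_q$;
\item[(b)] the dimension of every root of $\Psi_n$ over $\F_q$ lies in $\mathcal{D}_q$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Add to $\Phi_n$ unknowns $U_{ij}$, $i,j\in[n]$, with $U_{ij}U_{kl}=\delta_{jk}U_{il}$ and $\sum_iU_{ii}=1$. Require the unknowns of $\Phi_n$ to commute with each other and with all $U_{ij}$. Matrix units and scalar matrices give (a). In any root, the space is $\F_q^n\otimes W$, and the unknowns of $\Phi_n$ act through a commutative algebra of operators on $W$. Each composition factor of $W$ is a residue field $\F_{q^m}$ of that algebra, and $\Phi_n$ has a root in it. This gives (b).
\end{IEEEproof}

The size of $\Psi_n$ grows with $n$. The next lemma replaces all but finitely many of these systems by a single one.

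\begin{lemma}\label{large}
Suppose that $(\Phi_n)$ is printable in time $O(n^\alpha)$, with $\alpha<2$. Then there are a system $\Psi_\infty$ and a number $n_0$ such that, for all $q$:
\begin{enumerate}
\item[(a)] if $n\geq n_0$ and $\Phi_n$ has a root in $\F_q$, then $\Psi_\infty$ has an $n$-dimensional root over $\F_q$;
\item[(b)] the dimension of every root of $\Psi_\infty$ over $\F_q$ lies in $\mathcal{D}_q$.
\end{enumerate}
\end{lemma}
Appendices~\ref{app:arrays} and \ref{app:grids} develop the tools for this lemma, and Appendix~\ref{app:proof} proves it.

\section{Main Results}\label{sec:main}
\begin{theorem}\label{fields}
Let $(\Phi_n)$ be printable in time $O(n^\alpha)$, with $\alpha<2$. There is a network that, for every prime power $q$ and every $d$, has a $d$-dimensional VLNC solution over $\F_q$ if and only if $d\in\mathcal{D}_q$.
\end{theorem}
\begin{IEEEproof}
Let $\Psi$ be obtained from $\Psi_1,\ldots,\Psi_{n_0-1},\Psi_\infty$ by Lemma~\ref{sum}. By part (b) of Lemmas~\ref{small} and \ref{large}, the dimension of every root of $\Psi$ over $\F_q$ lies in $\mathcal{D}_q$. Conversely, suppose that $\Phi_n$ has a root in $\F_{q^m}$. By part (a), $\Psi$ has an $n$-dimensional root over $\F_{q^m}$, which is an $mn$-dimensional root over $\F_q$. Direct sums of such roots give all of $\mathcal{D}_q$. By Lemma~\ref{network}, $\N(\Psi)$ is the required network.
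\end{IEEEproof}
For this network $\N$, it follows that
\begin{equation}\label{closure}
p\in P(\N,d)\iff d\text{ is a sum of numbers }n\text{ with }p\in\chi(\Phi_n).
\end{equation}
If, in addition, each $\Phi_n$ has a root in $\F_p$ for all $p\in\chi(\Phi_n)$, then $\mathcal{D}_q$ depends only on the characteristic of $\F_q$. This is the case in Theorems~\ref{initial}--\ref{threshold}.

\begin{theorem}\label{main}
Let $P_d=\chi(\Phi_d)$, where $(\Phi_d)$ is printable in time $O(d^\alpha)$ for some $\alpha<2$. Then $P_1,P_2,\ldots$ is realizable if and only if it is additive.
\end{theorem}
\begin{IEEEproof}
Necessity is Lemma~\ref{necessary}(a). For an additive sequence, the right side of (\ref{closure}) is equivalent to $p\in P_d$.
\end{IEEEproof}

\begin{example}
\normalfont Let $P_d$ be the set of prime divisors of $2^d-1$. This sequence is additive, and repeated squaring expresses $2^d=1$ by $O(\log(d+1))$ equations. So one network realizes the whole sequence. No two consecutive dimensions of this network share a characteristic.
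\end{example}

\begin{theorem}\label{initial}
Let $P_1,\ldots,P_n$ be sets of primes. There is a network $\N$ with $P(\N,d)=P_d$ for all $d\leq n$ if and only if the sequence is additive and each $P_d$ is finite or co-finite.
\end{theorem}
\begin{IEEEproof}
Necessity follows from Lemma~\ref{necessary}. If $P_d$ is finite, let $\Phi_d$ express $\prod_{p\in P_d}p=0$. If it is co-finite, let $\Phi_d$ express $x\prod_{p\notin P_d}p=1$. For $d>n$, let $\Phi_d$ express $1=0$. This family is eventually constant, so Theorem~\ref{fields} applies. Additivity and (\ref{closure}) give $P(\N,d)=P_d$ for $d\leq n$.
\end{IEEEproof}

\begin{theorem}\label{finitelymany}
An infinite sequence with finitely many distinct terms is realizable if and only if it is additive and each term is finite or co-finite. The sequence of a network $\N$ is of this kind whenever $P(\N,i)$ and $P(\N,j)$ are infinite for some coprime $i$ and $j$.
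\end{theorem}
\begin{IEEEproof}
Necessity again follows from Lemma~\ref{necessary}. Conversely, as $p$ varies, only finitely many sets $\{d\mid p\in P_d\}$ occur. Each is closed under addition, and every such set of positive integers is finitely generated. Let $n$ exceed all the generators. By (\ref{closure}), the network constructed for $P_1,\ldots,P_n$ in Theorem~\ref{initial} realizes the entire sequence.

For the second assertion, every $d\geq ij$ is a sum of copies of $i$ and $j$. So $P(\N,d)$ contains the co-finite set $P(\N,i)\cap P(\N,j)$, which has only finitely many supersets.
\end{IEEEproof}

\begin{theorem}\label{threshold}
Let $\beta>0$ be rational, and let $P_d$ be the set of primes not exceeding $2^{\lfloor d^\beta\rfloor}$. This sequence is realizable if $\beta<2$, and is not realizable if $\beta>2$. Consequently, Theorems~\ref{fields} and \ref{main} fail for every exponent $\alpha>2$.
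\end{theorem}
\begin{IEEEproof}
The sequence is increasing, hence additive. Put $\ell=\lfloor d^\beta\rfloor$, and let $\Phi_d$ express
\[
z_0=0,\qquad y_i^2=y_i,\quad z_i=2z_{i-1}+y_i\quad(1\leq i\leq\ell),\qquad z_\ell+1=0.
\]
It has a root in a field of characteristic $p$ if and only if $p$ divides one of $1,\ldots,2^\ell$. So $\chi(\Phi_d)=P_d$, and the family is printable in time $O(d^{\beta+\epsilon})$ for every $\epsilon>0$. If $\beta<2$, Theorem~\ref{main} applies. By Chebyshev's estimate, $|P_d|=\Omega(2^\ell/\ell)$, which violates Lemma~\ref{necessary}(c) if $\beta>2$. For the last assertion, take $2<\beta<\alpha$.
\end{IEEEproof}

\begin{theorem}\label{rescale}
Let $P_1\subseteq P_2\subseteq\cdots$ be sets of primes. There are a network $\N$ and a positive integer $c$ with $P(\N,n^c)=P_n$ for all $n$ if and only if $P_n=\chi(\Phi_n)$ for a family printable in time polynomial in $n$.
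\end{theorem}
\begin{IEEEproof}
Necessity follows from Lemma~\ref{necessary}(b). Conversely, let $(\Phi_n)$ be printable in time $O(n^c)$, with $c$ a positive integer. The family $d\mapsto\Phi_{\lfloor d^{1/c}\rfloor}$ is printable in time $O(d)$, and its sets of characteristics increase. Apply Theorem~\ref{main}.
\end{IEEEproof}

Das and Rai asked whether, in a dimension $d>1$, a network can be solvable over a ring that is smaller than every field over which it is solvable \cite[Section V]{source}. If the network may depend on $d$, the answer is yes for every $d$, by taking $p>16$ below.

\begin{corollary}\label{rings}
For every $d$ and every prime $p$, there is a network $\N$ with $P(\N,d)=\{p\}$ that has a $d$-dimensional VLNC solution over the ring $R=\F_2^{2\times2}$ of size $16$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{initial} with $n=2d$, $P_d=\{p\}$, $P_{2d}=\{2,p\}$, and all other sets empty. The decoding equations have a root in $\F_2^{2d\times2d}\cong R^{d\times d}$.
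\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
Among the sequences described by polynomial systems printable in time $O(d^\alpha)$, with $\alpha<2$, additivity is the only obstruction to being realized by a network. This fails for every $\alpha>2$. The initial segments, and the sequences with finitely many distinct terms, are completely characterized.

We have not characterized all infinite sequences. Every realizable sequence has a description printable in time $O(d^{3+\epsilon})$, so the undecided range of exponents lies between $2$ and $3$. In particular, we do not know whether the sequence of Theorem~\ref{threshold} is realizable for $\beta=2$.

\appendices

\section{Array Systems}\label{app:arrays}
Array systems lie between Turing machines and matrix equations. The quantity to be kept small is the number of indices, since a matrix of size about $b^k$ has room for about $2k$ indices of range $b$.

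\begin{definition}
Let $c$ and $w$ be positive integers, and let $b$ be a parameter. An \emph{array system} of \emph{side} $cb$ and \emph{width} $w$ has finitely many unknown arrays indexed by $[cb]^w$, and finitely many rules
\begin{equation}\label{rule}
\Gamma\bigl(X_1(f_1(i,b)),\ldots,X_m(f_m(i,b))\bigr)=0\quad\text{for all }i\in[cb]^w\text{ that satisfy }\gamma(i,b).
\end{equation}
Here $\Gamma$ is an integer polynomial in non-commuting variables, and the $X_a$ are among the arrays. The maps $f_a:\Z^{w+1}\to\Z^w$ are affine with integer coefficients. The condition $\gamma$ is a Boolean combination of integer linear inequalities, and implies that all $f_a(i,b)$ lie in $[cb]^w$. These data do not depend on $b$. A \emph{$b$-solution} in a ring is a choice of the entries in that ring for which the rules hold.
\end{definition}
Arrays and rules with fewer indices, or with smaller ranges, are padded with zeros. A sum over an index is expressed by an array of partial sums, so a summation index simply counts as one of the indices.

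We call a system \emph{$k$-marked} if it has $k^2$ distinguished arrays $\mu_{jl}(u)$, $u\in[b]$, with the rules $\mu_{jl}(u)^2=\mu_{jl}(u)$. The \emph{value} of a $b$-solution $\lambda$ in a field is the integer
\begin{equation}\label{value}
n(\lambda)=\sum_{j=1}^k\prod_{l=1}^k\bigl|\{u\in[b]\mid\mu_{jl}(u)=1\}\bigr|.
\end{equation}
Every $n<b^k$ has this form. Indeed, if $n=\sum_jn_jb^{j-1}$ with $n_j\in[b]$, take the factor $(j,l)$ to be $b$, $n_j$ or $1$ according as $l<j$, $l=j$ or $l>j$.

\begin{lemma}\label{machine}
Let $(\Phi_n)$ be printable in time $O(n^\alpha)$, let $k\geq1$, and put $r=\lceil\alpha k\rceil+1$. There is a $k$-marked array system $\A$ of side $b$ and width $r+4$ such that the following holds for all large $b$ and all fields $K$. The system $\A$ has a $b$-solution of value $n$ in $K$ if and only if $1\leq n<b^k$ and $\Phi_n$ has a root in $K$.
\end{lemma}
\begin{IEEEproof}
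\textit{Step 1: a certificate.} We may assume that the printing machine has, besides its output tape, $m$ one-way infinite tapes whose heads start on cell $0$, and that it ends each equation with a marker. Slow it down so that its configuration changes only from a time $t\equiv3\pmod 4$ to the next, and let it idle after halting. For large $b$ and all $n<b^k$, it halts before time $b^r-4$.

The \emph{record} at time $t\in[b^r]$ consists of $t$, the state, the $m$ head positions, the $m$ scanned symbols, and the output from the start of the most recently begun equation. It has $O(\log b)$ bits, and we pad it to $b$ bits. If this output is a complete equation, we call it the current equation. Otherwise, the current equation is $x_0=x_0+x_0x_0$. Let $\kappa_0(t)$ be the first, second, third or fourth subscript of the current equation according as $t\equiv0,1,2,3\pmod4$. For $1\leq j\leq m$, let $\kappa_j(t)$ be the position of head $j$. Note that $\kappa_j(0)=0$ for all $j$.

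A \emph{certificate} for $n$ consists of alleged records $\rec(t)$, elements $y(t)\in K$, and permutations $\pi_1,\pi_2,\pi_3,\sigma_0,\ldots,\sigma_m$ of $[b^r]$. With the $\kappa_j$ read from the alleged records, the following must hold for every $t$.
\begin{enumerate}
\item[(C1)] $\rec(t)$ is well formed and has time entry $t$, and $\pi_a(t)\equiv t+a\pmod{b^r}$ for $a=1,2,3$.
\item[(C2)] If $t=0$, then $\rec(t)$ is the initial record on input $n$. If $t<b^r-1$, then $\rec(\pi_1t)$ follows from $\rec(t)$ by one step, apart from its scanned symbols.
\item[(C3)] If $\sigma_jt\neq0$, then $(\kappa_j(\sigma_jt),\sigma_jt)$ is lexicographically greater than $(\kappa_j(t),t)$.
\item[(C4)] Let $j\geq1$ and $\sigma_jt\neq0$. If $\kappa_j(\sigma_jt)=\kappa_j(t)$, the symbol scanned on tape $j$ in $\rec(\sigma_jt)$ is the one left there by the step from $\rec(t)$. Otherwise, it is the initial content of its cell.
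\item[(C5)] $y(t)=0$ if $\kappa_0(t)=0$; $y(t)=1$ if $\kappa_0(t)=1$; $y(t)=y(\sigma_0t)$ if $\kappa_0(t)=\kappa_0(\sigma_0t)$; and $y(t)=y(\pi_1t)+y(\pi_2t)y(\pi_3t)$ if $4\mid t$ and $t+3<b^r$.
\end{enumerate}
A root of $\Phi_n$ gives a certificate: use the true records, put $y(t)=x_{\kappa_0(t)}$, and let $\sigma_j$ be the cyclic successor in the order of the pairs $(\kappa_j(t),t)$.

Conversely, consider a certificate. By (C3), every cycle of $\sigma_j$ contains $0$. So $\sigma_j$ is a single cycle, which lists the pairs $(\kappa_j(t),t)$ in increasing order. Then (C4) says that each scanned symbol is the one left at the previous visit to its cell, or the initial one if there was no such visit. By (C2) and induction on $t$, all the records are true. By (C5), $y(t)$ depends only on $\kappa_0(t)$ and defines a root of $\Phi_n$.

\textit{Step 2: the permutations.} Identify $t\in[b^r]$ with its digits $(t_1,\ldots,t_r)\in[b]^r$. Every permutation $\sigma$ of $[b]^r$ is a composite of $2r-1$ permutations that change only the digits $1,2,\ldots,r,\ldots,2,1$, respectively. To see this, join the last $r-1$ digits of $t$ to those of $\sigma t$, for each $t$. This gives a $b$-regular bipartite multigraph, which by K\"onig's theorem has a proper edge colouring with colours in $[b]$. Change the first digit of $t$ to its colour, permute the other digits within each colour by induction, and then correct the first digit.

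Fix $j$, and write $t[u]$ for $t$ with its $j$th digit replaced by $u$. In a field, the rules
\[
\sum_u\Pi(t,u)=1,\qquad \Pi(t,u)\Pi(t,u')=0\ \ (u'\neq u),\qquad \Pi(t,u)\Pi(t[u'],u)=0\ \ (u'\neq t_j)
\]
say exactly that $\Pi(t,u)$ is the indicator of $\rho t=t[u]$, for a permutation $\rho$ that changes only the $j$th digit. The rule
\[
\Pi(t,u)\bigl(U'(t,s)-U(t[u],s)\bigr)=0
\]
then says that $U'(t,s)=U(\rho t,s)$. Take an array with idempotent entries for the bits of the records, and an array for $y$. By composing the rules above, we obtain arrays that hold $\rec(\sigma t)$ and $y(\sigma t)$ for each of the $m+4$ permutations $\sigma$, which are so far arbitrary. This step has width $r+2$.

\textit{Step 3: the checks.} For each $t$, we run a fixed one-tape machine with $b$ cells. Its tracks hold end markers, a mark in cell $t_j$ for each $j$, the arrays $\mu_{jl}$, the record $\rec(t)$, and the $m+4$ records $\rec(\sigma t)$. It reads $\sigma t$ from the time entry of $\rec(\sigma t)$, which is itself checked in the run for $\sigma t$. The machine computes $n$ from (\ref{value}). It produces one bit that tells whether $1\leq n<b^k$ and (C1)--(C4) hold at $t$, and four bits that tell which equations of (C5) apply at $t$. Converting the unary data to binary and inspecting the padding take $O(b^2)$ steps. The rest is a polynomial time computation on $O(\log b)$ bits. So for large $b$ the machine stops in fewer than $b^3$ steps, with the five bits in cell $0$.

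The tables of these computations are indexed by $t\in[b]^r$, a cell in $[b]$, and a time in $[b]^3$, which makes $r+4$ indices. The content of a cell, together with the head and the state if they are present, is a fixed number of bits. Each of these bits is an integer polynomial in the bits of at most three cells at the preceding time. The successor on $[b]^3$ is affine in each of three cases given by linear conditions. Hence the tables are defined by rules of the form (\ref{rule}). Finally, require the first output bit to be $1$, and impose each equation of (C5) multiplied by its bit. The resulting system has a solution of value $n$ if and only if $1\leq n<b^k$ and $n$ has a certificate.
\end{IEEEproof}

When an array system is simulated by matrices, its entries become operators, which need not commute. Requiring all pairs of entries to commute would double the width. The next lemma obtains joint eigenvalues at the cost of four indices.

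\begin{lemma}\label{commute}
Every array system $\A$ of side $b$ and width $w$ can be enlarged to an array system $\A'$ of side $3b$ and width $w+4$ such that, for all large $b$:
\begin{enumerate}
\item[(a)] Every $b$-solution of $\A$ in a field extends to one of $\A'$ in the same field.
\item[(b)] Let $W$ be a finite-dimensional space over an algebraically closed field $K$, with a $b$-solution of $\A'$ in $\End(W)$. Then $W=\bigoplus_\lambda W_\lambda$, where $\lambda$ runs over distinct $b$-solutions of $\A$ in $K$. Each entry of each array of $\A$ preserves $W_\lambda$, and its only eigenvalue there is the corresponding entry of $\lambda$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For each rule (\ref{rule}) of $\A$, add rules saying that the $m$ entries in each of its instances commute with each other. Put $v=w+1$, and add an array $Z$ on $[b]^v$ whose slices are the arrays of $\A$, followed by zeros. For $0\leq\ell\leq v$ and $i\in[b]^{v-\ell}$, define a polynomial in central variables by
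\[
G_i=\sum_{a\in[b]^\ell}Z(a,i)\,\tau_1^{a_1}\cdots\tau_\ell^{a_\ell}.
\]
We shall enforce the identities
\begin{equation}\label{siblings}
G_{(u,i)}G_{(u',i)}=G_{(u',i)}G_{(u,i)}\qquad(0\leq\ell<v,\ \ i\in[b]^{v-\ell-1},\ \ u,u'\in[b]).
\end{equation}

We add the following arrays and rules twice, once for $N=2b$ and once for $N=2b+1$. For $s\in[N]^\ell$ and $j\in[N]$, let $Y_\ell(s,i,j)$ be the coefficient of $z^j$ in $G_i(z^{s_1},\ldots,z^{s_\ell})$ modulo $z^N-1$. Thus $Y_0(i,0)=Z(i)$, and $Y_0(i,j)=0$ for $j>0$. The other arrays are defined by Horner's scheme:
\begin{align*}
H_\ell(s,s',i,b,j)&=0,\\
H_\ell(s,s',i,u,j)&=Y_\ell(s,u,i,j)+H_\ell(s,s',i,u+1,j-s')\qquad(u\in[b]),\\
Y_{\ell+1}(s,s',i,j)&=H_\ell(s,s',i,0,j).
\end{align*}
Here $s'\in[N]$ and $i\in[b]^{v-\ell-1}$. The last index is read modulo $N$, which splits a rule into two affine cases. Now impose
\begin{equation}\label{convolution}
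\sum_{j'\in[N]}\bigl[Y_\ell(s,u,i,j'),\,Y_\ell(s,u',i,j-j')\bigr]=0,
\end{equation}
where the brackets denote a commutator. No rule has more than $v+3=w+4$ indices. Part (a) is clear, since every new rule is a definition or a commutation relation.

We turn to (b). One of the two values of $N$ is non-zero in $K$, so $K$ contains a primitive $N$th root of unity $\zeta$. By (\ref{convolution}), the two sides of (\ref{siblings}) agree at all points $(\zeta^{s_1},\ldots,\zeta^{s_\ell})$. Their degrees in each variable are less than $N$, so (\ref{siblings}) holds.

We prove by induction on $\ell$ that each $i\in[b]^{v-\ell}$ admits a decomposition $W=\bigoplus_\lambda W^i_\lambda$, indexed by distinct maps $\lambda:[b]^\ell\to K$, with two properties.
\begin{enumerate}
\item[(i)] Each $Z(a,i)$ preserves $W^i_\lambda$, and $Z(a,i)-\lambda(a)$ is nilpotent on it.
\item[(ii)] With $g_\lambda=\sum_a\lambda(a)\tau_1^{a_1}\cdots\tau_\ell^{a_\ell}$, the operator $G_i-g_\lambda$ is nilpotent on $W^i_\lambda\otimes K(\tau_1,\ldots,\tau_\ell)$.
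\end{enumerate}
For $\ell=0$, take the generalized eigenspaces of $Z(i)$. Suppose that the decompositions exist for all $(u,i)$, $u\in[b]$, and let $\Pi^u_\lambda$ be their projections. Distinct maps $\lambda$ have distinct polynomials $g_\lambda$. By (ii), the $\Pi^u_\lambda$ are therefore the projections onto the generalized eigenspaces of $G_{(u,i)}$. By (\ref{siblings}) they commute with $G_{(u',i)}$. Since they do not involve the variables, they commute with each of its coefficients $Z(a,u',i)$.

By (i), $\Pi^{u'}_{\lambda'}$ is the product, over $a$, of the projections onto the generalized $\lambda'(a)$-eigenspaces of the $Z(a,u',i)$. So it is a polynomial in these coefficients, and all the projections commute with each other. The common refinement of the $b$ decompositions then satisfies (i) for $i$. On its summand indexed by $\lambda=(\lambda_u)_{u\in[b]}$, the operator
\[
G_i-g_\lambda=\sum_{u\in[b]}\tau_{\ell+1}^u\bigl(G_{(u,i)}-g_{\lambda_u}\bigr)
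\]
is a sum of commuting nilpotent operators. This proves (ii) and completes the induction.

Take $\ell=v$ and discard the zero summands. The entries in one instance of a rule of $\A$ commute, so they have a common eigenvector in $W_\lambda$. Applying the rule to this vector shows that $\lambda$ satisfies that instance. Hence $\lambda$ is a $b$-solution of $\A$.
\end{IEEEproof}

\section{Grids}\label{app:grids}
In this appendix, we say that a property of square matrices is \emph{expressible} if it is equivalent to the solvability of finitely many integer polynomial equations in these matrices and in auxiliary matrices of the same size. The equations must not depend on the size or on the field $F$. Equations between block matrices with a fixed number of blocks are allowed, since they can be written blockwise.

\begin{lemma}\label{nilpotent}
Nilpotency of a matrix $S$ is expressible.
\end{lemma}
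\begin{IEEEproof}
Let $S^\sharp$ be the $6\times6$ block matrix with identity blocks just below the diagonal, $S$ in the upper right corner, and zeros elsewhere. Consider the expressible property that $S^\sharp$ is similar to a block lower triangular matrix whose six diagonal blocks equal $S$.

If $S$ is a nilpotent Jordan block, then $S^\sharp$ is similar to a single nilpotent Jordan block of six times the size, which has the required form. By direct sums and conjugation, all nilpotent matrices have the property.

Conversely, the property implies that the characteristic polynomial $\varphi$ of $S$ satisfies $\varphi(x^6)=\varphi(x)^6$. Write $\varphi=x^a\psi$ with $\psi(0)\neq0$, so that $\psi(x^6)=\psi(x)^6$. Suppose that $\psi$ is not constant, and let $m$ be its least positive exponent. The least positive exponent of $\psi(x^6)$ is $6m$. That of $\psi(x)^6$ is $2m$ in characteristic $2$, $3m$ in characteristic $3$, and $m$ otherwise. This is a contradiction, so $S$ is nilpotent.
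\end{IEEEproof}

Fix $k\geq2$. The \emph{grid} of side $B$ is the space $F^{[B]^k}$, with basis $(\epsilon_i)_{i\in[B]^k}$ and operators $S_j,T_j$ for $1\leq j\leq k$. The operator $S_j$ raises the coordinate $i_j$ by one, and $T_j$ lowers it by one. The result is zero if the coordinate leaves $[B]$. For any matrices $S_j,T_j$, put
\[
E_j=1-S_jT_j,\qquad Q_j=1-T_jS_j,\qquad E=E_1\cdots E_k,\qquad \Sigma=S_1\cdots S_k,
\]
and write $S^i=S_1^{i_1}\cdots S_k^{i_k}$ and $T^i=T_1^{i_1}\cdots T_k^{i_k}$. On a grid, $E_j$ and $Q_j$ are the projections onto the faces $i_j=0$ and $i_j=B-1$.

\begin{lemma}\label{grid}
The property that $(S_j,T_j)_{j\leq k}$ is isomorphic to a direct sum of grids is expressible.
\end{lemma}
\begin{IEEEproof}
We use one more unknown $\Delta$ and the following conditions.
\begin{enumerate}
\item[(G1)] $S_jT_jS_j=S_j$ and $T_jS_jT_j=T_j$, and $S_j,T_j$ commute with $S_l,T_l$ for $l\neq j$.
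\item[(G2)] Each $S_j$ is nilpotent.
\item[(G3)] $\Delta E=E$, $\Delta\Sigma\Delta=\Sigma\Delta$, and $Q_j\Delta=Q_1\Delta$ for all $j$.
\end{enumerate}
They hold on a grid if $\Delta$ is the coordinate projection onto the diagonal $i_1=\cdots=i_k$.

Conversely, assume (G1)--(G3). Then $E_j$ and $Q_j$ are idempotent, $T_jE_j=0$, and $S_jQ_j=0$. The image $W$ of $E$ is $\bigcap_j\ker T_j$. By (G2), the telescoping sum
\begin{equation}\label{telescope}
\sum_{a\geq0}S_j^aE_jT_j^a=1
\end{equation}
is finite. Multiplying these identities over $j$ shows that the subspaces $S^iW$ span the whole space. By (G3) and induction on $a$, the matrix $\Delta$ fixes $\Sigma^a\xi$ for $\xi\in W$. Hence
\begin{equation}\label{diagonal}
Q_j\Sigma^a\xi=Q_l\Sigma^a\xi\qquad(\xi\in W,\ a\geq0).
\end{equation}

Let $W^{(a)}$ consist of the $\xi\in W$ with $Q_jS_j^e\xi=0$ for all $j$ and all $0\leq e<a$. For such $\xi$ we have $T_jS_j^{e+1}\xi=S_j^e\xi$ for $e<a$, and hence $T_j^aS_j^a\xi=\xi$. So $W^{(0)}=W$, and $W^{(a)}=0$ for large $a$.

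Let $\xi\in W^{(a)}$, and put $R_j=T_j^aQ_jS_j^a$. For $l\neq j$, applying $\prod_{m\neq j}T_m^a$ to (\ref{diagonal}) gives
\begin{equation}\label{split}
Q_jS_j^a\xi=S_j^aR_l\xi.
\end{equation}
Applying $T_j^a$ as well gives $R_j\xi=R_l\xi$. Call this common vector $\xi'$. Each pair $S_j,T_j$ commutes with some $R_l$, so $\xi'\in W^{(a)}$. By (\ref{split}), we have $S_j^{a+1}\xi'=0$ and $Q_jS_j^a(\xi-\xi')=0$ for all $j$. Thus $\xi-\xi'\in W^{(a+1)}$.

It follows that $W$ is spanned by vectors $\xi'$ that, for some $a$, lie in $W^{(a)}$ and are killed by all $S_j^{a+1}$. For such a vector, the map $\epsilon_i\mapsto S^i\xi'$ from the grid of side $a+1$ commutes with all $S_j$ and $T_j$. A grid is a simple module, because the operators $S^iET^{i'}$ are its matrix units. So the whole space is a sum of simple modules isomorphic to grids, and hence a direct sum of grids.
\end{IEEEproof}

From now on, the space is $\bigoplus_BF^{[B]^k}\otimes W_B$. A \emph{position} consists of two sides $B,B'$, a row index $i\in[B]^k$, and a column index $i'\in[B']^k$. The entry of a matrix at this position is a linear map $W_{B'}\to W_B$.

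We regard the $2k$ coordinates of $i$ and $i'$ as registers. A \emph{program} is a finite list of labelled instructions. An instruction may raise or lower a register by one, failing if the register leaves its range. It may branch according to whether a register has its least value, or its greatest value. It may also stop, or fail. We require that the run from the first instruction stops or fails at every position. The program then defines a partial map $f$ on positions. Let $X\circ f$ be the matrix whose entry at a position $\omega$ is the entry of $X$ at $f(\omega)$, or zero if the run fails.

\begin{lemma}\label{program}
For each program, the relation $Y=X\circ f$ is expressible on direct sums of grids.
\end{lemma}
\begin{IEEEproof}
Take an unknown $X_\theta$ for each instruction $\theta$, and let $Y$ be the unknown of the first one. Let $\theta'$ be the instruction that follows $\theta$. If $\theta$ raises or lowers $i_j$, impose $X_\theta=T_jX_{\theta'}$ or $X_\theta=S_jX_{\theta'}$, respectively. If it raises or lowers $i'_j$, impose $X_\theta=X_{\theta'}S_j$ or $X_\theta=X_{\theta'}T_j$. If it goes to $\theta'$ when $i_j=0$ and to $\theta''$ otherwise, impose
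\[
X_\theta=E_jX_{\theta'}+(1-E_j)X_{\theta''}.
\]
Use $Q_j$ for the greatest value, and multiply on the right for a column register. If $\theta$ stops, impose $X_\theta=X$, and if it fails, impose $X_\theta=0$.

These equations say that the entry of the current unknown at the current position is constant along a run. So they force $Y=X\circ f$. They are satisfied if each entry of $X_\theta$ is defined as the entry of $X$ at which the run from $\theta$ stops, or as zero if that run does not stop.
\end{IEEEproof}

Consider now an array system $\A'$ of side $L=cb$ and width $2h$, and let $k=h+10$. For a constant $C$, we associate the parameter $b=\lfloor B/C\rfloor$ with the side $B$. A matrix \emph{stores arrays} if its entries vanish except at the positions with $B=B'$, $i=(x,0)$ and $i'=(a,0)$, where $x,a\in[L]^h$. For each $B$, these entries form an array $X(x,a)$ over $\End(W_B)$.

\begin{lemma}\label{simulate}
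There is a constant $C$ such that, for each $b_0\geq1$, the following property of a direct sum of grids and a tuple of matrices is expressible: all sides $B$ are at least $Cb_0$, and the matrices store arrays that form a $b$-solution of $\A'$ in $\End(W_B)$ for each $B$.
\end{lemma}
\begin{IEEEproof}
The equations $Q_1S_1^eE=0$, for $0\leq e<Cb_0-1$, express the bound on the sides.

Of the last ten row registers, two hold a number $s<B^2$ and eight are work registers. The same is done for the columns. Each program below first fails unless its work registers are zero. It tests whether $B=B'$ by raising a row and a column work register together, and fails if not. It then computes $b$ by counting, and it clears the work registers before it stops.

With at most four work registers besides the one for $b$, however large $h$ is, counting loops can do each of the following:
\begin{itemize}
\item add a constant, or a constant multiple of one register, to another register;
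\item multiply a register by a constant, or exchange two registers;
\item evaluate a linear form in the registers and test its sign;
\item add the square of a register to $s$, or subtract it.
\end{itemize}
For instance, $u$ is added to $u'$ by emptying $u$ into both $u'$ and a work register, and then emptying the work register into $u$. A square takes two nested loops. A negative number is held as its absolute value, and its sign is remembered in the instruction label. By the Smith normal form, every integer affine map of the $2h$ indices is a composite of operations of the first two kinds. On inputs of size $O(b)$, all intermediate values are $O(b)$. Only finitely many programs are needed, so we can choose $C$ such that these values are less than $Cb$, and such that $3L\leq Cb$ and $hL^2<(Cb)^2$. An overflow then occurs only at positions where the program has to fail anyway.

We now apply Lemma~\ref{program}. That $X$ stores arrays is the relation $X=X\circ f$, where $f$ is the identity on the permitted positions and fails elsewhere. For a rule (\ref{rule}), a program gives the matrix storing the array that equals $X_a(f_a(i,b))$ where $\gamma$ holds, and zero elsewhere. The indicator of $\gamma$, which is needed for the constant term of $\Gamma$, is stored by $E\circ f$, where $f$ tests the position and $\gamma$ and then clears all registers. Sums of stored arrays are sums of matrices. It remains to express the entrywise product of two stored arrays $U$ and $V$.

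Write a row or column index as a pair $(x,s)$, omitting the work registers, and let $\|\cdot\|$ be the Euclidean norm on $\Z^h$. Programs give the matrices with entries
\begin{align*}
\tilde U\bigl((x,s),(y,0)\bigr)&=U(x,\,y-x)&&\text{if }s=\|y-x\|^2,\\
\tilde V\bigl((y,0),(z,s)\bigr)&=V(2y-z,\,z-y)&&\text{if }s=\|z-y\|^2.
\end{align*}
All their other entries are zero, including those for which the arguments of $U$ or $V$ are out of range. Let $x,a\in[L]^h$ and $s=\|a\|^2$. The entry of $\tilde U\tilde V$ in row $(x,s)$ and column $(x+2a,s)$ is a sum over points $y$ with
\[
\|y-x\|=\|x+2a-y\|=\|a\|.
\]
By the parallelogram law, the only such point is $y=x+a$. So the entry equals $U(x,a)V(x,a)$. A last program, which sends the position of $(x,a)$ to this row and column, gives the matrix that stores the product.
\end{IEEEproof}

\section{Proof of Lemma~\ref{large}}\label{app:proof}
\begin{IEEEproof}
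Since $\alpha<2$, there is an integer $k$ with
\[
\lceil\alpha k\rceil+9\leq2(k-10).
\]
Let $\A$ be the $k$-marked system of Lemma~\ref{machine}, and let $\A'$ be its enlargement from Lemma~\ref{commute}. Choose $b_0$ so that both lemmas hold for $b\geq b_0$. The width of $\A'$ is $\lceil\alpha k\rceil+9$, and we pad it to $2h$, where $h=k-10$. Lemmas~\ref{grid} and \ref{simulate} give a constant $C$ and a list of matrix equations.

We first add matrices whose ranks record the value (\ref{value}). For $1\leq j,l\leq k$, consider the positions at which $B=B'$, $i_l=i'_l=u<b$, and all other registers are zero. Let $D'_{jl}$ have the entry $\mu_{jl}(u)$ at these positions, and zero elsewhere. It is obtained from the stored array $\mu_{jl}$ by a program: the program tests that the other registers are zero, and can then use them as work registers. Require an unknown $D_{jl}$ to commute with $S_m$ and $T_m$ for all $m\neq l$, and to satisfy
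\[
D_{jl}\prod_{m\neq l}E_m=D'_{jl}.
\]
By (\ref{telescope}), these equations force $D_{jl}=\sum_{i:\,i_l=0}S^iD'_{jl}T^i$. This is the diagonal matrix with the entry $\mu_{jl}(i_l)$ at $i$ if $i_l<b$, and zero otherwise, and it does satisfy the equations. Put $M_j=D_{j1}\cdots D_{jk}$. Let $\mathcal{E}$ be the list of all the equations so far.

Next we tie the dimension to these ranks. Put $c=(2C)^k$, and replace each unknown $X$ of $\mathcal{E}$ by a $c\times c$ block matrix of new unknowns. Add a block matrix $\Pi$ of the same shape with $\Pi^2=\Pi$, replace the constant $1$ in $\mathcal{E}$ by $\Pi$, and require $X=\Pi X\Pi$ for every $X$. Finally, add a block column $U$ and a block row $U'$, each of length $kc$, with
\begin{equation}\label{factor}
U'U=1,\qquad UU'=\operatorname{diag}(M_1,\ldots,M_k).
\end{equation}
This is the system $\Psi_\infty$. A $d$-dimensional root of it gives a root of $\mathcal{E}$ on the image of $\Pi$, with
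\begin{equation}\label{ranks}
\sum_{j=1}^k\rank M_j=d.
\end{equation}
Conversely, take a root of $\mathcal{E}$ of dimension at most $cd$ in which the $M_j$ are idempotent and (\ref{ranks}) holds. Padding it with zeros gives a $d$-dimensional root of $\Psi_\infty$, because every idempotent of rank $d$ has a factorization (\ref{factor}).

\textit{Part (a).} Let $n\geq n_0=b_0^k$, and suppose that $\Phi_n$ has a root in $\F_q$. Put $b=\lfloor n^{1/k}\rfloor+1$, so that $b\geq b_0$ and $n<b^k\leq2^kn$. By Lemmas~\ref{machine} and \ref{commute}(a), the system $\A'$ has a $b$-solution of value $n$ in $\F_q$. Store it on a single grid of side $Cb$. This gives a root of $\mathcal{E}$ of dimension $(Cb)^k\leq cn$. The $M_j$ are diagonal with entries $0$ and $1$, and by (\ref{value}) their ranks add up to $n$. So $\Psi_\infty$ has an $n$-dimensional root over $\F_q$.

\textit{Part (b).} Take a $d$-dimensional root of $\Psi_\infty$ over $\F_q$. It gives a root of $\mathcal{E}$ on a space $\bigoplus_B\F_q^{[B]^k}\otimes W_B$, and for each $B$ a $b$-solution of $\A'$ in $\End(W_B)$, with $b\geq b_0$. Let $K$ be the algebraic closure of $\F_q$. By Lemma~\ref{commute}(b),
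\[
W_B\otimes K=\bigoplus_\lambda W_{B,\lambda},
\]
where each $\lambda$ is a $b$-solution of $\A$ in $K$. An entry $\mu_{jl}(u)$ is idempotent and has a single eigenvalue on $W_{B,\lambda}$, so it acts there as that scalar. Hence (\ref{value}) and (\ref{ranks}) give
\begin{equation}\label{count}
d=\sum_B\sum_\lambda n(\lambda)\dim W_{B,\lambda}.
\end{equation}
The map $x\mapsto x^q$ acts semilinearly on $W_B\otimes K$ and commutes with the entries of the arrays. Each $W_{B,\lambda}$ is an intersection of generalized eigenspaces of these entries. So this map permutes the summands, raising the entries of $\lambda$ to the $q$th power. It preserves both $\dim W_{B,\lambda}$ and $n(\lambda)$. If the orbit of $\lambda$ has $m$ elements, then $\lambda$ is a solution in $\F_{q^m}$. By Lemma~\ref{machine}, $n(\lambda)\geq1$ and $\Phi_{n(\lambda)}$ has a root in $\F_{q^m}$. The orbit contributes a multiple of $m\,n(\lambda)$ to (\ref{count}). Therefore $d\in\mathcal{D}_q$.
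\end{IEEEproof}

\end{document}
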